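# Stationary Approximate Equilibria in Average-Reward Robust Markov Games: An Exact Condition on Regular Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Markov games (DR-MGs) with average reward are known to have stationary Nash equilibria (NE) under irreducibility or communication assumptions. We find the weakest assumption on the transitions that guarantees stationary approximate equilibria, whatever the rewards and however control is divided among the players.

We consider finite rectangular transition models whose compact convex ambiguity sets are *regular*. Polytopes, fixed-support sets, and KL and $\chi^2$ balls are all regular. Every game over such a model has a stationary $\varepsilon$-NE for every $\varepsilon>0$ if and only if the model is *imitable*: at a state that nature can make recurrent, no change of control offers nature a lower expected gain. If the condition fails, three players with two actions each give a counterexample.

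Imitable models can have many recurrent classes and irreversible decisions. Every finite Markov game becomes imitable under arbitrarily small total-variation ambiguity that adds no edge to its state graph. For regular models, a two-sided form of the condition characterizes when limits of discounted equilibria are always average-reward equilibria. For fixed supports, and hence for classical Markov games, we obtain a graph criterion for exact stationary equilibria.

## 1. Introduction

In a DR-MG the transition kernel is only known to lie in an ambiguity set, and each player evaluates a policy profile under the kernel that is worst for that player. With discounting, a stationary equilibrium always exists (Kardeş et al., 2011). With average reward this fails even without ambiguity, as the Big Match shows (Gillette, 1957; Blackwell and Ferguson, 1968). Some assumption on the transitions is therefore needed.

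Roch and Wang (2025) proved existence under two such assumptions. The first is irreducibility under every joint policy and every kernel. The second is weak communication for each player, together with uniqueness of the optimal bias. Both make the equilibrium gain independent of the initial state. They exclude systems in which a decision permanently changes what the players can earn.

Which assumption is actually needed? Irreducibility is a property of the available transition laws alone. It gives existence for any number of players, any rewards, and any rule by which joint actions select among those laws. We characterize the transition models that give this guarantee for stationary $\varepsilon$-equilibria. Throughout, states and actions are finite, and ambiguity is rectangular, compact and convex. Our contributions are as follows.

**An Exact Condition for Existence:** For a regular model, three properties are equivalent (Theorem 4.3):

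- Every game over the model has a stationary $\varepsilon$-NE for every $\varepsilon>0$.
- The robust gain is lower semicontinuous in the policy.
- The model is imitable.

Necessity holds without regularity (Theorem 3.2). Notably, the gain need not be continuous. Its downward jumps always produce a game without stationary approximate equilibria, while upward jumps alone never do.

**Multichain Games with Irreversible Decisions:** Take any finite Markov game, and let nature move a small amount of probability among the existing successors of each state. The resulting DR-MG has stationary $\varepsilon$-equilibria (Corollary 4.4). Absorbing states remain absorbing, and gains may depend on the initial state. An example shows that an imitable model need not give exact equilibria.

**The Scope of the Discounted Approach:** For a regular model, limits of discounted equilibria are average-reward equilibria in all games exactly when the imitation inequalities are equalities (Theorem 7.2). If the model is only imitable, adding small trembles before discounting yields $\varepsilon$-equilibria (Theorem 6.1). For fixed supports the two conditions coincide and amount to counting recurrent classes (Corollary 7.3).

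Assumptions that depend on which player controls what lie outside this characterization. For one of them, weak communication, we show separately that uniqueness of the bias is unnecessary (Theorem 5.1).

## 2. Preliminaries and Problem Formulation

**Transition Models.** A *model* consists of a finite state set $S$, a finite nonempty set $B_s$ of *controls* at each state $s$, and a nonempty compact convex set $\mathcal P_s^b\subseteq\Delta(S)$ for each $b\in B_s$. For $D\subseteq S$, we write $\Delta(D)$ for the laws supported on $D$. A *policy* $\pi$ assigns a lottery $\pi(\cdot|s)\in\Delta(B_s)$ to each state. Define

$$\sigma_s^b(u)=\min_{p\in\mathcal P_s^b}p\cdot u,\qquad (T_\pi u)(s)=\sum_b\pi(b|s)\,\sigma_s^b(u).$$

Let $\mathcal Q(\pi)$ be the set of stochastic matrices whose row $s$ lies in $\sum_b\pi(b|s)\mathcal P_s^b$ for every $s$. The *robust gain* of a reward vector $r\in\mathbb R^S$ is

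$$g(\pi,r)(s)=\inf_{Q\in\mathcal Q(\pi)}(Q^*r)(s),\qquad Q^*=\lim_n\frac1n\sum_{k<n}Q^k. \tag{1}$$

For a discount factor $1-\lambda$ with $\lambda\in(0,1)$, the normalized robust value $v_\lambda(\pi,r)$ is the unique solution of $v=\lambda r+(1-\lambda)T_\pi v$. We set $v_0=g$.

A vector $u$ is *$\pi$-harmonic* if $T_\pi u=u$. These are exactly the robust gain vectors of $\pi$ (Lemma B.2). A *$\pi$-class* is a recurrent class of some $Q\in\mathcal Q(\pi)$. A state is *$\pi$-recurrent* if it belongs to a $\pi$-class.

**Games over a Model.** A *game over the model* has finitely many players with finite action sets $A_i$, real rewards $r_i(s,a)$, and a *control rule* $\phi(\cdot|s,a)\in\Delta(B_s)$. The ambiguity set of the joint action $a$ at state $s$ is $\sum_b\phi(b|s,a)\mathcal P_s^b$. Every $(s,a)$-rectangular DR-MG with compact convex sets is a game over its own model, whose controls are the joint actions.

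A stationary product profile $x=(x_i)_i$ induces

$$\pi_x(b|s)=\sum_ax(a|s)\phi(b|s,a),\qquad r_i^x(s)=\sum_ax(a|s)r_i(s,a).$$

By convexity, the chains that nature can induce against $x$ are exactly those in $\mathcal Q(\pi_x)$. Thus the robust average reward of player $i$ is $g_i(x)=g(\pi_x,r_i^x)$.

The profile $x$ is a *stationary $\varepsilon$-NE* if

$$g_i(y_i,x_{-i})(s)\le g_i(x)(s)+\varepsilon$$

for every player $i$, stationary policy $y_i$ and state $s$. It is an *exact* NE if this holds with $\varepsilon=0$. A *$\lambda$-discounted NE* is defined in the same way, with $v_\lambda$ in place of $g$ and $\varepsilon=0$.

**Regular Ambiguity Sets.** Our sufficiency proofs exclude certain tangencies between an ambiguity set and a face of the simplex.

**Definition 2.1.** A compact convex set $\mathcal P\subseteq\Delta(S)$ is *regular* if there is $K<\infty$ with the following property. Whenever $t\in D\subseteq S$ and no law in $\mathcal P\cap\Delta(D)$ gives $t$ positive probability,

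$$p(t)\le K\,p(S\setminus D)\qquad\text{for all }p\in\mathcal P.$$

A model is regular if all its sets $\mathcal P_s^b$ are regular.

**Lemma 2.2.** *The following compact convex sets are regular:*

1. *Polytopes, including interval, total-variation and Wasserstein sets.*
2. *Fixed-support sets, meaning sets whose members all have the same support.*
3. *The balls $\{p:\mathrm{KL}(p\|p^0)\le\theta\}$ and $\{p:\chi^2(p\|p^0)\le\theta\}$, for every center and radius.*

## 3. Hardness without Imitation

Suppose nature can keep returning to a state $s$. Then a control used at $s$ with any positive probability can affect the long-run reward, because nature can wait for it. The following condition says that this waiting gives nature nothing that it could not already obtain.

**Definition 3.1 (Imitable model).** A model is *imitable* if, for every policy $\pi$, every $\pi$-harmonic vector $u$ and every $\pi$-recurrent state $s$,

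$$\sigma_s^b(u)\ge u(s)\qquad\text{for all }b\in B_s. \tag{2}$$

If every admissible chain has a single recurrent class, then every harmonic vector is constant and (2) holds. In general, (2) allows nonconstant gains.

**Theorem 3.2.** *Suppose a model, regular or not, is not imitable.*

1. *Some three-player game over it, with two actions per player, has no stationary $\varepsilon$-NE for all sufficiently small $\varepsilon>0$.*
2. *Some two-player game over it, with two actions per player, has no exact stationary NE.*

In the first game, two players trigger the offending control only by acting together. Triggering harms both, however rarely it occurs, so one of them must abstain completely. A third player is paid to identify the abstainer, and being identified is costly. The proof is in Appendix C.

**Remark 3.3.** The third player cannot be removed from part 1. There is a non-imitable model over which every two-player game has a stationary $\varepsilon$-NE for every $\varepsilon>0$ (Appendix C).

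## 4. NE of Imitable DR-MGs

We now prove the converse for regular models. The gain can be discontinuous, and the unnormalized discounted values can have unbounded span. The constant-gain Bellman equation used by Roch and Wang (2025) is therefore unavailable. Proofs are deferred to Appendix D.

### 4.1 Semi-Continuity and a Continuous Extension

Condition (2) concerns one change of control at one state. The first step shows that it controls arbitrary perturbations, including sequences of rare controls used on different time scales.

**Proposition 4.1.** *Let the model be regular and imitable. If $\pi_n\to\pi$, $r_n\to r$ and $\lambda_n\to0$ with $\lambda_n\ge0$, then*

$$\liminf_n v_{\lambda_n}(\pi_n,r_n)\ge g(\pi,r).$$

Upward jumps remain possible, since a rare control may expel nature from a class with low reward. The second step shows that the gain has the same limit along all fully mixed approximations of a policy.

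**Proposition 4.2.** *Let the model be regular and imitable. There is a continuous function $\bar g(\pi,r)\in\mathbb R^S$, defined for all policies $\pi$ and all $r\in[0,1]^S$, such that:*

1. *$g(\pi,r)\le\bar g(\pi,r)$, with equality when $\pi$ is fully mixed.*
2. *$\limsup_nv_{\lambda_n}(\pi_n,r_n)\le\bar g(\pi,r)$ for all sequences as in Proposition 4.1 with $r_n\in[0,1]^S$.*

### 4.2 Existence of Stationary Approximate Equilibria

By Proposition 4.2, a player loses almost nothing by trembling slightly, uniformly over the fully mixed policies of the others. This gives the main result.

**Theorem 4.3 (Characterization).** *For a regular model, the following are equivalent.*

1. *The model is imitable.*
2. *For every $r$, each coordinate of $\pi\mapsto g(\pi,r)$ is lower semicontinuous.*
3. *Every game over the model has a stationary $\varepsilon$-NE for every $\varepsilon>0$.*
4. *Every three-player game over the model with two actions per player has a stationary $\varepsilon$-NE for every $\varepsilon>0$.*

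The condition often follows from the shape of the ambiguity sets, with no assumption on the nominal chain structure.

**Corollary 4.4.** *Take any finite Markov game with nominal laws $p^0_{s,a}$, and let $E(s)=\bigcup_a\operatorname{supp}p^0_{s,a}$. Suppose each ambiguity set $\mathcal P_s^a$ has one of the following forms.*

1. *The contamination set $(1-\theta)p^0_{s,a}+\theta\Delta(E(s))$, with $\theta\in(0,1]$.*
2. *A total-variation ball of positive radius around $p^0_{s,a}$, intersected with $\Delta(E(s))$.*
3. *A compact convex neighborhood of $p^0_{s,a}$ in $\Delta(E(s))$, all of whose members are positive on $\operatorname{supp}p^0_{s,a}$.*

*Then the model is regular and imitable. Hence the DR-MG has a stationary $\varepsilon$-NE for every $\varepsilon>0$.*

These sets preserve the state graph. By contrast, a KL or $\chi^2$ ball around a deterministic law is a singleton, so such balls cannot repair a deterministic counterexample at any radius.

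Exact equilibria cannot replace approximate ones in Theorem 4.3.

**Proposition 4.5.** *There is an imitable model with polytopic sets, and a three-player game over it, with no exact stationary NE.*

## 5. NE of Weakly Communicating DR-MGs

A particular control rule can guarantee equilibria even over a non-imitable model. One example is a rule that lets each player move through the state space alone.

Recall that an MDP is *weakly communicating* if it has a set of mutually accessible states, with all other states transient under every stationary policy. The next result needs no regularity.

**Theorem 5.1.** *Suppose that for every player $i$, every stationary $x_{-i}$ and every admissible kernel, the MDP faced by $i$ is weakly communicating. Then every cluster point of $\lambda$-discounted NE, as $\lambda\to0$, is an exact stationary NE with state-independent gains.*

This contains both existence theorems of Roch and Wang (2025) and removes their uniqueness assumption on the bias. The proof, in Appendix E, is a standard normalization argument.

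## 6. Algorithmic Solutions

The proof of Theorem 4.3 reduces the problem to a single discounted game. For a stationary policy $x_i$ and $\delta\in(0,1)$, write

$$x_i^\delta=(1-\delta)x_i+\delta\,\mathrm{Unif}(A_i).$$

**Algorithm 1 (Tremble, then discount).** Input: $\delta$ and $\lambda$.

1. Form the game in which each player's action is independently replaced by a uniform one with probability $\delta$. Average the rewards and the control rule accordingly.
2. Find a $\lambda$-discounted NE $x$ of this game.
3. Return $x^\delta$.

**Theorem 6.1.** *Fix a game over a regular imitable model and $\varepsilon>0$. For every sufficiently small $\delta>0$ there is $\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0)$, every output of Algorithm 1 is a stationary $\varepsilon$-NE.*

Step 2 requires a discounted equilibrium solver. We make no claim about running time.

## 7. Connections with Discounted DR-NE

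Roch and Wang (2025) showed that no trembles are needed under irreducibility. We determine the regular models for which this remains true. Proofs are in Appendix F.

**Definition 7.1.** A model is *neutral* if (2) always holds with equality.

**Theorem 7.2.** *For a regular model, the following are equivalent.*

1. *The model is neutral.*
2. *For every $r$, the map $\pi\mapsto g(\pi,r)$ is continuous.*
3. *In every game over the model, every cluster point of $\lambda$-discounted NE, as $\lambda\to0$, is an exact stationary NE.*

For fixed supports the two conditions coincide. Draw an edge $s\to t$ if some control at $s$ can lead to $t$. Let $k$ be the number of strongly connected components of this graph with no outgoing edge. We call these its *bottom components*.

**Corollary 7.3.** *For a model with fixed-support sets, and in particular for a model without ambiguity, the following are equivalent.*

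1. *Every deterministic policy has exactly $k$ recurrent classes.*
2. *The model is neutral.*
3. *Every game over the model has an exact stationary NE.*
4. *Every game over the model has a stationary $\varepsilon$-NE for every $\varepsilon>0$.*
5. *The model is imitable.*

In particular, when supports are fixed and the state graph is strongly connected, the classical unichain assumption is necessary as well as sufficient.

## 8. Conclusion

Among regular transition models, imitability is the exact condition under which all games have stationary approximate equilibria. Neutrality is the exact condition under which the vanishing-discount method always works. The two differ only when nature can change supports. In that case ambiguity can restore stationary approximate equilibria in games with irreversible decisions.

**Limitations and Future Works.** Our characterizations range over all control rules. They do not decide existence for one fixed rule. Regularity is used in the sufficiency proofs, and we do not know whether it can be removed. For models that are imitable but not neutral, we show that exact equilibria can fail, but we do not characterize when they always exist.

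## Appendix A. Related Works

**Non-robust Markov Games.** Stationary average-reward equilibria exist under recurrence or communication assumptions (Rogers, 1969; Sobel, 1971; Federgruen, 1978) and in single-controller games (Parthasarathy and Raghavan, 1981). The link between continuity of the gain and a constant number of recurrent classes goes back to Schweitzer (1968). Without ambiguity, the sufficiency part of Corollary 7.3 belongs to this classical theory. We are not aware of an earlier converse.

History-dependent approximate equilibria need no structural assumption. See Vieille (2000) for two players and the recent preprint of Yin (2026) for any finite number. Our question is when stationary policies suffice, and we do not use these results.

Two zero-sum characterizations are related in spirit. Akian et al. (2015) characterize solvability of the ergodic equation for all rewards. Bordais et al. (2022) characterize the local interactions that guarantee optimal strategies in all reachability games. They fix the interactions and vary the graph, whereas we fix the transitions and vary the interactions.

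**Distributionally Robust MDPs.** Discounted robust dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Average reward beyond the unichain case is studied by Grand-Clément et al. (2023), Wang and Si (2025), and Wang and Atia (2026). With one agent and $(s,a)$-rectangular ambiguity, a stationary optimal policy always exists. The obstruction in Theorem 3.2 is thus specific to games.

**Distributionally Robust Markov Games.** Kardeş et al. (2011) treat discounted games, and He and Parker (2026) study verification of robust concurrent games. The closest work is Roch and Wang (2025), whose player-specific worst-case criterion we use.

Our proofs also borrow three standard ideas. The classes below are end components in the sense of de Alfaro (1997). Trembling games come from Selten (1975). The role of lower semicontinuity resembles that of payoff security in Reny (1999).

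## Appendix B. Preliminaries

We use three known results for compact convex rectangular ambiguity.

- **(K1)** For a stationary policy, the infimum in (1) is unchanged if nature may choose its laws as a function of the history, with payoff the expected upper limit of the average rewards (Grand-Clément et al., 2023, Lemma 3.3, after Bierth, 1987).
- **(K2)** For $\lambda>0$, we have $v_\lambda(\pi,r)=\min_{Q\in\mathcal Q(\pi)}\lambda(I-(1-\lambda)Q)^{-1}r$, and one matrix attains the minimum at all states. A discounted robust MDP has a deterministic policy that is optimal from all states, and its value solves the robust Bellman optimality equation (Iyengar, 2005; Nilim and El Ghaoui, 2005).
- **(K3)** Every finite DR-MG has a stationary $\lambda$-discounted NE (Kardeş et al., 2011).

The operator $T_\pi$ is monotone and positively homogeneous, commutes with adding constants, and is jointly continuous in the policy and the vector. For fixed $\lambda>0$, contraction makes $v_\lambda$ continuous in $(\pi,r)$.

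Call a nonempty set $D\subseteq S$ *$\pi$-closed* if $\mathcal P_s^b\cap\Delta(D)\ne\emptyset$ for all $s\in D$ and $b\in\operatorname{supp}\pi(\cdot|s)$. For such a set, let $G(D,\pi)$ be the graph on $D$ with an edge $s\to t$ whenever a law in one of these intersections gives $t$ positive probability.

**Lemma B.1.**

1. *If $D$ is $\pi$-closed, every bottom component of $G(D,\pi)$ is a $\pi$-class.*
2. *The $\pi$-classes are exactly the $\pi$-closed sets $D$ for which $G(D,\pi)$ is strongly connected.*
3. *A $\pi$-harmonic vector is constant on each $\pi$-class.*

*Proof.* Each nonempty convex set $\mathcal P_s^b\cap\Delta(D)$ contains a law whose support contains the supports of all the others. Using these laws gives $Q\in\mathcal Q(\pi)$ that stays in $D$ and has transition graph $G(D,\pi)$ there. This proves part 1 and one direction of part 2.

Conversely, a recurrent class $D$ of $Q\in\mathcal Q(\pi)$ is $\pi$-closed, and $G(D,\pi)$ contains the graph of $Q$ on $D$.

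For part 3, harmonicity gives $u\le Qu$. On a recurrent class of $Q$, the set where $u$ is largest is then closed under $Q$, so it is the whole class. ∎

**Lemma B.2.** *The vector $g(\pi,r)$ is $\pi$-harmonic. If $u$ is $\pi$-harmonic, then $g(\pi,u)=u$. In particular,*

$$u=T_\pi u\ \text{ and }\ u\le r\quad\Longrightarrow\quad u\le g(\pi,r). \tag{3}$$

*Proof.* Write $f=g(\pi,r)$. For every $Q\in\mathcal Q(\pi)$ we have $Q^*r=QQ^*r\ge Qf\ge T_\pi f$. Hence $f\ge T_\pi f$.

Nature can also use $f$-minimizing laws for one step and then a nearly optimal matrix for the state reached. By (K1), this gives $f\le T_\pi f$.

If $u$ is harmonic, then $Q^*u\ge u$ for all $Q\in\mathcal Q(\pi)$, with equality for a $u$-minimizing $Q$. So $g(\pi,u)=u$, and (3) follows by monotonicity in the reward. ∎

For a $\pi$-closed set $W$, define its *reach value* $y$ as the increasing limit of the iteration

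$$y_0=\mathbf 1_W,\qquad y_{n+1}=1\text{ on }W,\qquad y_{n+1}=-T_\pi(-y_n)\text{ off }W.$$

By induction, $y\le y'$ for every $y'\ge0$ satisfying $y'=1$ on $W$ and $y'\ge-T_\pi(-y')$ off $W$.

**Lemma B.3.** *Let the model be regular, let $y$ be the reach value of a $\pi$-closed set $W$, and put $D=\{y=1\}$. Then $-y$ is $\pi$-harmonic, $D$ is $\pi$-closed, and every state of $D$ has a path to $W$ in $G(D,\pi)$.*

*Proof.* Off $W$, harmonicity follows by passing to the limit. On $W$, it follows from $y\le1$ and closedness. At a state of $D$, harmonicity forces every supported control to have a law with $p\cdot y=1$. Thus $D$ is $\pi$-closed.

Let $C\subseteq D\setminus W$ be the set of states with no path to $W$. At $s\in C$, every law in $\Delta(D)$ of a supported control is supported on $C$. By regularity there is $K'$ such that all laws of these controls satisfy

$$p(D\setminus C)\le K'p(S\setminus D).$$

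Choose $\kappa\in(0,1]$ with $y\le1-\kappa$ off $D$. Put $\eta=\kappa/(K'+1)$ and $y'=y-\eta\mathbf 1_C$. For the laws just considered,

$$p\cdot y'\le1-\eta+\eta\,p(D\setminus C)+(\eta-\kappa)\,p(S\setminus D)\le1-\eta.$$

Hence $y'\ge-T_\pi(-y')$ on $C$. The same inequality holds outside $C\cup W$, because $y'\le y$ with equality at those states. Therefore $y\le y'$, which forces $C=\emptyset$. ∎

**Proof of Lemma 2.2.** There are finitely many pairs $(D,t)$, so fix one such that no law in $\mathcal P\cap\Delta(D)$ is positive at $t$. If this intersection is empty, then $p(S\setminus D)$ has a positive minimum on $\mathcal P$, and the inequality follows. Assume it is nonempty.

For a polytope, every vertex with $p(t)>0$ has $p(S\setminus D)>0$. One constant works for all vertices, and hence for their convex hull.

For a fixed-support set, $p(t)=0$ throughout $\mathcal P$.

For a KL or $\chi^2$ ball, Jensen's inequality shows that $p^0(\cdot|D)$ minimizes the divergence over $\Delta(D)$. It therefore belongs to the ball, which forces $p^0(t)=0$. Again $p(t)=0$ throughout $\mathcal P$. ∎

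## Appendix C. Proofs for Section 3

### C.1 The Trigger Construction

Fix a policy $\pi$, a $\pi$-harmonic vector $u$, a state $o$ in a $\pi$-class $R$, and a control $b\in B_o$ with $\sigma_o^b(u)\ne u(o)$. After a positive affine change, $0\le u\le1$. Put

$$c=u(o),\qquad d=|\sigma_o^b(u)-c|\in(0,1].$$

Choose $Q\in\mathcal Q(\pi)$ that has $R$ as a recurrent class and has $u$-minimizing rows outside $R$. By Lemma B.1, $u=c$ on $R$, so $Qu=u$. Set

$$\mu=Q^*(o,o)>0,\qquad \bar\mu=\sup_{Q'\in\mathcal Q(\pi)}Q'^*(o,o)\ge\mu.$$

Players 1 and 2 have actions $\{0,1\}$. The control rule selects $b$ at $o$ when $a_1=a_2=1$. In all other cases it selects the lottery $\pi(\cdot|s)$. Rewards will depend on actions only at $o$.

Let $x_j$ be the probability that player $j$ chooses 1 at $o$, and put $t=x_1x_2$. The induced policy $\pi_t$ uses $(1-t)\pi(\cdot|o)+t\delta_b$ at $o$. Define

$$H(t,z)=g(\pi_t,u+z\mathbf 1_o)(o).$$

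Since $Q'^*u\ge u$ for all $Q'\in\mathcal Q(\pi)$, and since nature can choose $Q$,

$$c+\min(z,0)\le H(0,z)\le c+\mu z. \tag{4}$$

Directly from the definitions,

$$H(t,0)\ge0,\qquad g(\pi,z\mathbf 1_o)(o)=\bar\mu z\quad\text{for }z\le0. \tag{5}$$

**Lemma C.1.** *If $\sigma_o^b(u)=c-d$, then $H(t,z)\le c-d$ for all $t>0$ and all real $z$.*

*Proof.* Let $p\in\mathcal P_o^b$ attain $\sigma_o^b(u)$. Obtain $Q_t\in\mathcal Q(\pi_t)$ from $Q$ by replacing row $o$ with $(1-t)Q(o,\cdot)+tp$. Then

$$Q_tu=u-td\,\mathbf 1_o.$$

Multiplying by $Q_t^*$ gives $Q_t^*\mathbf 1_o=0$. So $o$ is transient and $z$ does not affect the gain under $Q_t$. Iterating the displayed identity gives

$$(Q_t^*u)(o)=c-td\sum_{n\ge0}Q_t^n(o,o).$$

The chain returns to $o$ with probability at least $1-t$, because $o$ is recurrent under $Q$. The sum is therefore at least $1/t$. ∎

### C.2 Proof of Theorem 3.2

Since the model is not imitable, we can choose the data above with $\sigma_o^b(u)=c-d$. All payoffs below are evaluated from $o$.

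**Part 1.** Add a third player with actions $\{1,2\}$ who does not affect the control rule. Put $L=8/\mu$, and for $j=1,2$ define

$$r_j(s,a)=u(s)-\mathbf 1_o(s)(1-a_j)\Big[\frac d2+L\,a_{3-j}\big(2\cdot\mathbf 1\{a_3=j\}-1\big)\Big].$$

Let $r_3(s,a)=-\mathbf 1_o(s)\,a_j$ when $a_3=j$.

Let $q_j$ be the probability that player 3 chooses $j$ at $o$. Player $j\in\{1,2\}$ receives

$$H\Big(x_1x_2,\ -(1-x_j)\Big[\frac d2+Lx_{3-j}(2q_j-1)\Big]\Big).$$

Suppose first that $x_1x_2>0$. Choose $j$ with $q_j\le1/2$. By Lemma C.1, this player receives at most $c-d$. By (4), switching to $x_j=0$ gives at least $c-d/2$.

Otherwise, by symmetry, assume $x_1=0$. There are three cases.

- If $x_2\le1/2$, player 2 receives at most $c-\mu d/4$. Switching to $x_2=1$ gives $H(0,0)=c$.
- If $x_2>1/2$ and $q_2\ge1/4$, player 3 receives $-\bar\mu q_2x_2\le-\mu/8$. Choosing 1 gives zero.
- If $x_2>1/2$ and $q_1>3/4$, player 1 receives at most $c-\mu L/4\le-1$. Switching to $x_1=1$ gives $H(x_2,0)\ge0$.

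Thus at every stationary profile some player can gain at least $\mu d/8$.

**Part 2.** Use only players 1 and 2, with

$$r_1=u-\tfrac d2(1-a_1)\mathbf 1_o,\qquad r_2=-\mathbf 1\{a_1\ne a_2\}\,\mathbf 1_o.$$

The following cases cover all profiles.

- If $x_1x_2>0$, player 1 improves from at most $c-d$ to at least $c-d/2$ by choosing $x_1=0$.
- If $x_1=0<x_2$, player 2 improves from $-\bar\mu x_2$ to zero by choosing $x_2=0$.
- If $x_2=0$ and $x_1<1$, player 1 improves from less than $c$ to $c$ by choosing $x_1=1$.
- If $x_2=0$ and $x_1=1$, player 2 improves from $-\bar\mu$ to zero by choosing $x_2=1$. ∎

### C.3 Proof of Remark 3.3

Let $S=\{o,z\}$, with $z$ absorbing. At $o$ there are two deterministic controls, one staying and one moving to $z$. The staying policy and $u=\mathbf 1_o$ violate (2).

Consider a two-player game over this model. Fix a one-shot NE at $z$, and subtract constants from the rewards so that it pays zero to both players. If no joint action can leave $o$, a one-shot NE at $o$ completes an equilibrium. Otherwise, let $Z_j$ be the set of actions of player $j$ that stay at $o$ against every opposing action.

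Suppose that, for each $j$, some mixed action of the opponent makes every action in $Z_j$ pay at most zero. Let the players use these two mixed actions, slightly perturbed to have full support. Play is absorbed and both receive zero. A deviation either leads to absorption, or is supported on $Z_j$ and pays at most $\varepsilon$.

In the remaining case, some player $j$ has a reply in $Z_j$ with positive payoff against every mixed action. Take a one-shot NE with $j$ restricted to $Z_j$, and slightly perturb the opponent's action to have full support. Player $j$ still receives a positive payoff. Any deviation using an action outside $Z_j$ leads to absorption. All other deviations, by either player, gain at most $\varepsilon$. ∎

## Appendix D. Imitable DR-MGs

In Sections D.1 and D.2 the model is regular and imitable.

### D.1 Semi-Continuity

We first extend (2) to states that become recurrent only when further controls are used.

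**Lemma D.1.** *Let $u$ be $\pi$-harmonic. Let $N$ be a $\pi'$-class, where $\operatorname{supp}\pi(\cdot|s)\subseteq\operatorname{supp}\pi'(\cdot|s)$ for all $s\in N$. Then $u$ is constant on $N$, and $\sigma_s^b(u)\ge u(s)$ for all $s\in N$ and $b\in B_s$.*

*Proof.* Put $c=\max_Nu$ and

$$U=\{s\in N:u(s)=c\},\qquad F=\{s\in U:\sigma_s^b(u)\ge c\text{ for all }b\in B_s\}.$$

Let $\tilde\pi$ equal $\pi'$ on $F$ and $\pi$ elsewhere.

At $s\in N$, every control supported by $\pi'$ has a law in $\Delta(N)$, so it satisfies $\sigma_s^b(u)\le c$. Consequently $\sigma_s^b(u)=c$ whenever $s\in U$ and $\tilde\pi(b|s)>0$. On $F$ this follows from the definition of $F$. On $U\setminus F$ it follows from $T_\pi u=u$.

Thus $u$ is $\tilde\pi$-harmonic. Moreover, every law in $\Delta(N)$ of such a control has $p\cdot u\ge c$ and is therefore supported on $U$. So $U$ is $\tilde\pi$-closed, and its states have the same outgoing edges in $G(U,\tilde\pi)$ and $G(N,\tilde\pi)$.

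Let $R$ be a bottom component of $G(U,\tilde\pi)$. It is a $\tilde\pi$-class, so imitability gives $R\subseteq F$. On $F$ we have $\tilde\pi=\pi'$. Hence no edge of the strongly connected graph $G(N,\pi')$ leaves $R$. Therefore $R=N$, and so $F=N$. ∎

**Proof of Proposition 4.1.** It suffices to prove the following claim. If $\lambda_n>0$, $\lambda_n\to0$, $Q_n\in\mathcal Q(\pi_n)$ and

$$w_n=\lambda_nr_n+(1-\lambda_n)Q_nw_n,$$

then every cluster point $w$ of $(w_n)$ satisfies $w\ge f$, where $f=g(\pi,r)$.

Indeed, (K2) covers the terms with positive discount parameter. For a term with $\lambda_n=0$ and a given initial state, choose a matrix within $1/n$ of the infimum in (1). Then choose a parameter in $(0,1/n)$ whose discounted value is within $1/n$ of that matrix's gain.

Pass to a subsequence along which $w_n\to w$ and all the laws composing $Q_n$ converge. Then $Q_n\to Q\in\mathcal Q(\pi)$, with

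$$Qw=w,\qquad Qf\ge f.$$

Suppose $d=\max(f-w)>0$. Define

$$U=\{s:f(s)-w(s)=d\},\qquad c=\max_Uf,\qquad D=\{s\in U:f(s)=c\}.$$

*Step 1: a class inside $D$.* For $s\in U$ we have $Q(f-w)(s)\ge d$, so row $s$ of $Q$ is supported on $U$. For $s\in D$, the inequality $Qf(s)\ge c$ then shows that the row is supported on $D$. Thus $D$ is $\pi$-closed.

At each $s\in D$, let $\pi'$ be uniform on the controls that have a law in $\Delta(D)$. These include the controls supported by $\pi$. Define $\pi'$ arbitrarily elsewhere, and let $N$ be a bottom component of $G(D,\pi')$. It is a $\pi'$-class and is closed under $Q$.

For every $s\in N$, every $b\in B_s$ and every $p\in\mathcal P_s^b$,

$$\sum_{t\notin N}p(t)\big(f(t)-c\big)\ge0,\qquad p(D\setminus N)\le K'p(S\setminus D), \tag{6}$$

with a fixed constant $K'$. The first inequality is Lemma D.1, since $f=c$ on $N$. The second is regularity, because no law in $\mathcal P_s^b\cap\Delta(D)$ is positive on $D\setminus N$. Both inequalities are linear in $p$, so they hold for the rows of $Q_n$ at states of $N$.

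*Step 2: stopping and exit distributions.* Start the chain $Q_n$ at $s_0\in N$, and stop it with probability $\lambda_n$ before each move. Then $w_n(s_0)$ is the expected value of $r_n$ at the stopping state.

Let $m_n(s)$ be the probability of stopping at $s\in N$ before leaving $N$. Let $\nu_n(t)$ be the probability of leaving $N$ before stopping, with first exit at $t\notin N$. Writing $|\cdot|$ for total mass,

$$|m_n|+|\nu_n|=1,\qquad w_n(s_0)=m_n\cdot r_n+\nu_n\cdot w_n.$$

Pass to a further subsequence with $m_n\to m$ and $\nu_n\to\nu$.

On $N$ we have $m_n=\lambda_n\delta_{s_0}+(1-\lambda_n)m_nQ_n$. As $N$ is closed under $Q$, it follows that $mQ=m$. Therefore

$$m\cdot r=m\cdot Q^*r\ge m\cdot f=c|m|.$$

Each $\nu_n$ is a nonnegative combination of rows of $Q_n$ at states of $N$, restricted to $S\setminus N$. So (6) gives

$$\nu\cdot(f-c)\ge0,\qquad\nu(D\setminus N)\le K'\nu(S\setminus D). \tag{7}$$

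*Step 3: the contradiction.* We obtain

$$c-d=w(s_0)\ge c|m|+\nu\cdot w=c+\nu\cdot(f-c)-\nu\cdot(f-w).$$

Hence $\nu\cdot(f-w)\ge d+\nu\cdot(f-c)\ge d$. Since $f-w\le d$, $d>0$ and $|\nu|\le1$, the measure $\nu$ has mass one, is supported on $U$, and satisfies $\nu\cdot(f-c)=0$.

By the choice of $c$, it is supported on $D$. Thus $\nu(D\setminus N)=1$ and $\nu(S\setminus D)=0$, contradicting (7). ∎

### D.2 The Continuous Extension

Let $\iota$ be the uniform policy. By Lemma B.1, the union of two intersecting $\iota$-classes is an $\iota$-class. The maximal $\iota$-classes are therefore disjoint. We call them *cores*.

The *restricted model* on a core $M$ has state set $M$, the same controls, and the nonempty ambiguity sets $\mathcal P_s^b\cap\Delta(M)$. We mark its operators and values with a superscript $M$.

**Lemma D.2.** *For every core $M$ and every policy $\pi$, all solutions of $h=T^M_\pi h$ are constant.*

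*Proof.* Suppose $h$ is a nonconstant solution. Let $W$ and $W'$ be the sets where it is smallest and largest. Then $W$ is $\pi$-closed, and no edge of $G(M,\pi)$ leaves $W'$.

Let $\tilde\pi$ equal $\pi$ on $M$ and $\iota$ elsewhere. Let $y$ be the reach value of $W$ under $\tilde\pi$, and put $D=\{y=1\}$. Apply Lemma D.1 to the $\tilde\pi$-harmonic vector $-y$ and the $\iota$-class $M$. It shows that $y$ is constant on $M$, so $M\subseteq D$.

The set $D$ is $\iota$-closed. On $M$ this holds because $M$ is a core, and off $M$ it follows from Lemma B.3. The same lemma gives a path from every state of $D$ to $W\subseteq M$.

Hence the states reachable from $M$ in $G(D,\iota)$ form a bottom component. This component is an $\iota$-class containing $M$, so it equals $M$. Thus, at a state of $M$, every admissible law supported on $D$ is supported on $M$.

The path from $W'$ to $W$ in $G(D,\tilde\pi)$ given by Lemma B.3 is therefore a path in $G(M,\pi)$. This is impossible. ∎

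**Lemma D.3.** *For each core $M$, the vector $g^M(\pi,r)$ is constant on $M$. Moreover, $v^M_\lambda\to g^M$ uniformly in $\pi$ and $r\in[0,1]^M$. In particular, $g^M$ is continuous in $(\pi,r)$.*

*Proof.* Write $v=v^M_\lambda(\pi,r)$, $\alpha=\min v$ and $h=(v-\alpha)/\lambda$. Then $\alpha\in[0,1]$, $\min h=0$ and

$$\alpha+h=r+(1-\lambda)T^M_\pi h. \tag{8}$$

We claim that $\|h\|_\infty\le C$ for a constant independent of $(\pi,r,\lambda)$. Otherwise take a sequence with $\|h_n\|_\infty\to\infty$. Necessarily $\lambda_n\to0$. Divide (8) by $\|h_n\|_\infty$ and pass to a subsequence. The limit is harmonic in the restricted model, with minimum zero and maximum one. This contradicts Lemma D.2.

It follows from (8) that

$$\alpha\le r+T^M_\pi h-h\le\alpha+\lambda C.$$

For every restricted matrix $Q$ we have $Qh\ge T_\pi^Mh$, and multiplying by $Q^*$ gives $Q^*r\ge\alpha$. For an $h$-minimizing $Q$ we likewise get $Q^*r\le\alpha+\lambda C$. Thus all coordinates of both $g^M$ and $v^M_\lambda$ lie in $[\alpha,\alpha+\lambda C]$. Letting $\lambda\to0$ proves the lemma. ∎

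**Proof of Proposition 4.2.** Given $(\pi,r)$, let $\bar r$ equal the constant $g^M(\pi,r)$ on each core $M$, and equal 1 outside the cores. By Lemma D.3, $\bar r$ depends continuously on $(\pi,r)$. Define

$$\bar g(\pi,r)=g(\pi,\bar r).$$

A restricted matrix on $M$ extends to a matrix in $\mathcal Q(\pi)$. Hence

$$v_\lambda(\pi,r)\le v^M_\lambda(\pi,r)\quad\text{on }M,\qquad\lambda\ge0. \tag{9}$$

In particular $g(\pi,r)\le\bar r$, and (3) gives $g\le\bar g$.

Next we show that

$$g(\pi,r)=\bar g(\pi,r)\quad\text{whenever every }\pi\text{-class lies in a core.} \tag{10}$$

Let $R\subseteq M$ be a recurrent class of $Q\in\mathcal Q(\pi)$. The rows of $Q$ on $R$ use only laws in $\Delta(M)$, so they extend to a restricted matrix. The average of $r$ on $R$ under $Q$ is therefore at least $g^M(\pi,r)$, which is the value of $\bar r$ there. Averaging over recurrent classes gives $Q^*r\ge Q^*\bar r$, proving (10).

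If $\pi$ is fully mixed, its classes are the $\iota$-classes by Lemma B.1. So (10) applies, and part 1 follows.

For part 2, let $u$ be a cluster point of $v_{\lambda_n}(\pi_n,r_n)$. It is $\pi$-harmonic, by the discounted equation or by Lemma B.2 for terms with $\lambda_n=0$. Also $u\le1$. By (9) and Lemma D.3, $u\le g^M(\pi,r)$ on each core. Thus $u\le\bar r$, and (3) gives $u\le\bar g(\pi,r)$.

It remains to prove continuity. Let $(\pi_n,r_n)\to(\pi,r)$, with associated rewards $\bar r_n\to\bar r$. Proposition 4.1 gives

$$\liminf_n g(\pi_n,\bar r_n)\ge g(\pi,\bar r).$$

On the other hand, $g(\pi_n,\bar r_n)\le\bar r_n$. Indeed, nature can remain in any core, where $\bar r_n$ is constant, and outside the cores $\bar r_n=1$. Every cluster point of these gains is therefore $\pi$-harmonic and at most $\bar r$. By (3) it is at most $g(\pi,\bar r)$. ∎

### D.3 Existence of Stationary Approximate Equilibria

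**Proof of Theorem 6.1.** Rescale the rewards into $[0,1]$. Delete all controls that the control rule never uses. This preserves regularity and imitability, and now every fully mixed profile induces a fully mixed policy.

The functions $\bar g_i(x)=\bar g(\pi_x,r_i^x)$ are uniformly continuous on the compact set of stationary profiles. For all sufficiently small $\delta$, therefore,

$$\bar g_i(y_i,z_{-i})\le\bar g_i(y_i^\delta,z_{-i})+\varepsilon/3\qquad\text{for all }i,\ y_i,\ z_{-i}.$$

Fix such a $\delta$. The profiles of the form $x^\delta$ make up a compact set on which $g_i=\bar g_i$. Write $v_{\lambda,i}(x)=v_\lambda(\pi_x,r_i^x)$. By Propositions 4.1 and 4.2, $v_{\lambda_n,i}(z_n)\to g_i(z)$ whenever $z_n\to z$ in this set and $\lambda_n\to0$. Since $g_i$ is continuous there, the convergence is uniform. Choose $\lambda_0$ so that the error is at most $\varepsilon/3$ for all $\lambda<\lambda_0$.

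A profile $x$ in the trembling game induces the same policy and reward vectors as $x^\delta$ in the original game. A discounted NE $x$ of the trembling game exists by (K3). For every stationary $y_i$, at every state,

$$\begin{aligned}
g_i(y_i,x^\delta_{-i})
&\le\bar g_i(y_i,x^\delta_{-i})
\le g_i(y_i^\delta,x^\delta_{-i})+\varepsilon/3\\
&\le v_{\lambda,i}(y_i^\delta,x^\delta_{-i})+2\varepsilon/3\\
&\le v_{\lambda,i}(x^\delta)+2\varepsilon/3
\le g_i(x^\delta)+\varepsilon.
\end{aligned}$$

Thus $x^\delta$ is a stationary $\varepsilon$-NE. ∎

**Proof of Theorem 4.3.** Theorem 6.1 gives $1\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 3.2 gives $4\Rightarrow1$.

Proposition 4.1 gives $1\Rightarrow2$. If the model is not imitable, Lemma C.1 gives $H(t,0)\le c-d$ for all $t>0$, whereas $H(0,0)=c$. So the gain is not lower semicontinuous, which proves $2\Rightarrow1$. ∎

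**Proof of Corollary 4.4.** Sets of the first two forms are polytopes. For the third form, if $\mathcal P_s^a\cap\Delta(D)$ is empty, the regularity inequality follows from compactness. Otherwise $p^0_{s,a}\in\Delta(D)$. Then, for each $t\in D\cap E(s)$ and small $\eta>0$, the law $(1-\eta)p^0_{s,a}+\eta\delta_t$ lies in that intersection. States outside $E(s)$ always have probability zero. So the model is regular.

Let $u$ be $\pi$-harmonic, and let $s$ lie in a $\pi$-class $R$, on which $u$ equals a constant $c$. Each supported control at $s$ has a law in $\Delta(R)$, so it has $\sigma_s^a(u)\le c$. Harmonicity forces equality. Fix one such control $a$ and law $p$. For the third form we may take $p=p^0_{s,a}$.

For each $t\in E(s)$, there are $t'\in\operatorname{supp}p$ and $\eta>0$ with

$$p+\eta(\delta_t-\delta_{t'})\in\mathcal P_s^a.$$

For the first form, take $t'$ in the support of the contaminating law. For the second form with $p\ne p^0_{s,a}$, take $t'$ with $p(t')>p^0_{s,a}(t')$; moving a little mass away from $t'$ does not increase the distance to the center. In the remaining cases $p=p^0_{s,a}$, and any $t'$ in its support works.

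It follows that $c\le c+\eta(u(t)-c)$. Thus $u\ge c$ on $E(s)$. Every admissible law at $s$ is supported on $E(s)$, so (2) holds. Apply Theorem 4.3. ∎

**Proof of Proposition 4.5.** Take a state $o$ and an absorbing state $z_a$ for each $a\in\{0,1\}^3\setminus\{0\}$. At $o$, the control *wait* has ambiguity set $\Delta(S)$. For each $a\ne0$ there is also a control moving to $z_a$ surely.

The state $o$ is $\pi$-recurrent only if $\pi$ waits surely. In that case a harmonic vector has $u(o)=\min u$. At absorbing states (2) is trivial. So the model is imitable.

Three players have actions $\{0,1\}$. At $o$, the joint action $0$ waits and any other joint action $a$ moves to $z_a$. Rewards are zero at $o$. At $z_a$, with indices modulo 3, player $i$ receives

$$1+a_ia_{i-1}+3(1-a_i)a_{i+1}.$$

For each player the smallest absorbing reward is 1.

Let $x_i$ be the probability of action 1 at $o$. If $x=0$, each player receives zero and can improve by exiting. If $x\ne0$, absorption is certain. After *wait*, the worst case for player $i$ is then an immediate move to a state paying 1. Hence

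$$g_i(x)(o)=1+3x_{i+1}+x_i(x_{i-1}-3x_{i+1}).$$

If all three probabilities are positive, equilibrium requires $x_{i-1}\ge3x_{i+1}$ for every $i$. Summing gives a contradiction.

Otherwise there is $i$ with $x_{i-1}=0<x_i$. If $x_{i+1}>0$, player $i$ gains by choosing $x_i=0$. If $x_{i+1}=0$, player $i+1$ gains $x_i>0$ by choosing action 1. So no exact stationary NE exists. ∎

## Appendix E. Weakly Communicating DR-MGs

**Proof of Theorem 5.1.** Rescale the rewards into $[0,1]$. Let $\sigma_s^a$ denote the minimum over the ambiguity set of the joint action $a$, and put

$$L_i^xu(s,a_i)=\sum_{a_{-i}}x_{-i}(a_{-i}|s)\,\sigma_s^{(a_i,a_{-i})}(u).$$

We first show that every solution of $u(s)=\max_{a_i}L_i^xu(s,a_i)$ is constant. Choose a kernel that minimizes $p\cdot u$ at every state and joint action, and consider the MDP faced by $i$.

The set where $u$ is smallest is closed under all actions. The set where $u$ is largest is closed under maximizing actions. Each contains a recurrent class of some policy, so each meets the communicating set. The second set is thus accessible from the first, which forces $u$ to be constant.

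Now let $x^n\to x$ be $\lambda_n$-discounted NE with $\lambda_n\to0$. Fix $i$, and let $v_n$ be the equilibrium value of $i$. Put $\alpha_n=\min v_n$ and $h_n=(v_n-\alpha_n)/\lambda_n$. By (K2),

$$\alpha_n+h_n(s)=\max_{a_i}\big\{r_i(s,a_i,x^n_{-i})+(1-\lambda_n)L_i^{x^n}h_n(s,a_i)\big\}. \tag{11}$$

The same equation holds with the maximum replaced by the average under $x_i^n$.

The sequence $(h_n)$ is bounded. Otherwise, dividing (11) by $\|h_n\|_\infty$ and passing to a subsequence would give a nonconstant solution of the equation just considered.

Pass to a subsequence with $(\alpha_n,h_n)\to(\alpha,h)$. For every deviation $x'=(y_i,x_{-i})$,

$$\alpha+h=r_i^x+T_{\pi_x}h,\qquad\alpha+h\ge r_i^{x'}+T_{\pi_{x'}}h.$$

The first relation gives $Q^*r_i^x\ge\alpha$ for all $Q\in\mathcal Q(\pi_x)$. The second gives $Q^*r_i^{x'}\le\alpha$ for an $h$-minimizing $Q\in\mathcal Q(\pi_{x'})$. Taking also $x'=x$, we conclude that $g_i(x')\le\alpha=g_i(x)$ at every state. ∎

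## Appendix F. Proofs for Section 7

**Lemma F.1.** *In a regular neutral model, every $\pi$-class lies in a core.*

*Proof.* Let $R$ be a $\pi$-class. Let $\tilde\pi$ equal $\pi$ on $R$ and $\iota$ elsewhere. Let $y$ be the reach value of $R$ under $\tilde\pi$, and put $D=\{y=1\}$.

The set $R$ is a $\tilde\pi$-class, so neutrality gives $\sigma_s^b(-y)=-1$ for all $s\in R$ and $b\in B_s$. Together with Lemma B.3, this shows that $D$ is $\iota$-closed.

In $G(D,\iota)$, every state has a path to $R$, and $R$ is strongly connected. The states reachable from $R$ therefore form a bottom component. It is an $\iota$-class containing $R$. ∎

**Proof of Theorem 7.2.** Suppose the model is neutral, and rescale rewards into $[0,1]$. By Lemma F.1 and (10), $g=\bar g$, which proves statement 2. Propositions 4.1 and 4.2 then give

$$v_{\lambda_n}(\pi_n,r_n)\to g(\pi,r)$$

along all convergent sequences with $\lambda_n\to0$. Passing to the limit in the discounted equilibrium inequalities proves statement 3.

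Conversely, suppose the model is not neutral. If it is not imitable, statement 2 fails by Theorem 4.3. Statement 3 also fails, because discounted equilibria have cluster points while the game in Theorem 3.2(2) has no exact NE.

Otherwise we can use the construction of Section C.1 with $\sigma_o^b(u)=c+d$. Every $Q'\in\mathcal Q(\pi_t)$ then satisfies

$$Q'u\ge u+td\,\mathbf 1_o. \tag{12}$$

For $t>0$, this implies $Q'^*\mathbf 1_o=0$ and $Q'^*u\ge u$. Thus $H(t,-1)\ge c$, whereas $H(0,-1)\le c-\mu$ by (4). So statement 2 fails.

To refute statement 3, use players 1 and 2 with

$$r_1=u-(1+La_1)\mathbf 1_o,\qquad r_2=0,\qquad L=2/\mu.$$

Every policy is optimal for player 2. In the $\lambda$-discounted game, let $x_2=\sqrt\lambda$.

Suppose $x_1=1$, so that $t=\sqrt\lambda$. Let $\nu$ be the normalized discounted occupation measure from $o$ under some $Q'\in\mathcal Q(\pi_t)$. From $\nu=\lambda\delta_o+(1-\lambda)\nu Q'$ and (12),

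$$\nu\cdot u\ge c+\frac{(1-\lambda)d}{\sqrt\lambda}\,\nu(o).$$

For small $\lambda$ the coefficient of $\nu(o)$ exceeds $1+L$. Hence player 1 receives at least $c$.

With $x_1=0$, the matrix $Q$ holds player 1 to at most $c-\lambda$. By (K2), some deterministic policy is optimal from all states, and only the action at $o$ matters. So $x_1=1$ is optimal, and $(1,\sqrt\lambda)$ is a discounted NE for small $\lambda$.

At the limit $(1,0)$, (4) shows that player 1 receives at most $c-\mu(1+L)<c-2$. Switching to $x_1=0$ gives at least $c-1$. The limit is therefore not an NE. ∎

**Proof of Corollary 7.3.** The model is regular by Lemma 2.2. Theorem 7.2 and (K3) give $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Theorem 3.2 gives $4\Rightarrow5$. Note that all matrices in $\mathcal Q(\pi)$ have the same transition graph.

*$1\Rightarrow2$.* Every policy has a recurrent class in each bottom component. It has no more classes than a deterministic selection from its support, since each of its classes is closed under that selection. So every policy has exactly one class in each bottom component and no others.

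A harmonic vector satisfies $u=Qu$ for a minimizing $Q$, and is therefore constant on each bottom component. Every control at a recurrent state stays in that state's component. Thus (2) holds with equality.

*$5\Rightarrow1$.* Suppose a deterministic policy $\pi$ has more than $k$ classes. Either one class lies outside the bottom components, or two classes share a bottom component. In both cases the state graph has a path from one class $R$ to another class $R'$.

Take a shortest such path. Let its first edge be $s\to t$, using the control $b$. Let $\tilde\pi$ equal $\pi$ on $R\cup R'$ and $\iota$ elsewhere, and let $y$ be the reach value of $R'$ under $\tilde\pi$.

Since supports are fixed, $y=0$ on $R$. The rest of the path shows that $y(t)>0$. Thus $s$ is $\tilde\pi$-recurrent, $-y$ is $\tilde\pi$-harmonic, and

$$\sigma_s^b(-y)<0=-y(s).$$

The model is not imitable. ∎
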